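# Sharp Spectral Bounds for the Relaxed HSS Preconditioner on Meshfree Discretizations of a Model Stokes Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectrum produced by the relaxed Hermitian and skew-Hermitian splitting (RHSS) preconditioner of Cao, Yao, Jiang and Niu is governed by the ratio $\kappa$ of the extreme eigenvalues of $(BB^T)^{-1}BA^{-1}B^T$. In this paper, the smallest order of $\kappa$ that can be reached by choosing the velocity basis is determined. The setting is the Stokes problem on the unit square, with piecewise constant pressures and boundary multipliers on a uniform grid, and with exact integration. Let $m$ be the number of constraints and $\omega$ the total area of the squares supporting the basis functions. Every uniformly inf-sup stable basis is shown to satisfy $\kappa\ge c(1+(\log m/\omega)^4)$, even after $\sqrt m$ eigenvalues are discarded at each end of the spectrum. For every $\omega$ above a fixed constant, this order is attained by moving least squares shape functions scaled to unit energy, whose cubic spline weights have node-dependent radii and amplitudes. Hence the best ratio for a fixed, sufficiently large total area is of order $\log^4m$, and a bounded ratio requires a total area of order $\log m$.

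*Mathematics subject classification:* 65F08, 65F10, 65N55.

*Key words:* Meshfree method, Saddle point problems, Relaxed HSS preconditioner, Lower bound, Multilevel frame.

## 1. Introduction

Meshfree methods leave the user great freedom in constructing a trial space. In the element-free Galerkin (EFG) method [2], the shape functions come from the moving least squares (MLS) approximation, and every node may have its own position, weight and influence domain. Large influence domains make the matrices denser. It is less clear how much they can help an iterative solver.

When incompressibility or essential boundary conditions are imposed by multipliers, the discrete equations take the form
$$
\mathcal A\begin{bmatrix}u\\y\end{bmatrix}\equiv\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}u\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}
$$
with $A\in\mathbb R^{n\times n}$ symmetric positive definite and $B\in\mathbb R^{m\times n}$ of rank $m$. Starting from the HSS method [1, 3], Cao, Yao, Jiang and Niu [7] introduced the preconditioner
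$$
\mathcal P_{RHSS}=\begin{bmatrix}A&\frac1\alpha AB^T\\-B&0\end{bmatrix},\qquad\alpha>0.
$$
Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $(BB^T)^{-1}BA^{-1}B^T$, and put $\kappa=\mu_1/\mu_m$. By [7, Theorems 3.1 and 3.2], the eigenvalues of $\mathcal P_{RHSS}^{-1}\mathcal A$ are $1$ and the numbers $\alpha\mu_i$, and the best spectral radius of the RHSS iteration is
$$
\rho_{opt}=\frac{\kappa-1}{\kappa+1}.\tag{1.2}
$$
The ratio $\kappa$ does not depend on $\alpha$, so it can be reduced only through the discretization. For the Stokes problem with a single influence radius, Table 4.5 of [7] gives $\kappa\approx156,\ 580,\ 1290,\ 2270$ for $m=184,\ 564,\ 1144,\ 1924$. The observed growth is linear in $m$.

Later work has mostly changed the preconditioner; see [5, 14] for other relaxations and [6, 11] for other solvers for meshfree saddle point systems. For the Stokes problem, mesh-independent preconditioning by the pressure mass matrix is classical [15]. The results closest to ours concern multilevel systems. The BPX theory [4, 8, 13], read as a statement about generating systems or frames [9, 10], implies that $BB^T$ is spectrally equivalent to the Schur complement when the functions of all dyadic levels are used. Their supports have total area of order $\log m$. A sparse BPX method for boundary multipliers was given by Martikainen, Rossi and Toivanen [12]. We know of no earlier lower bound for RHSS that holds over all velocity bases, nor of a construction with polylogarithmic $\kappa$ and bounded total area.

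In this paper, both are given for a model Stokes problem on the unit square, with a fixed multiplier space and exact integration. Among uniformly inf-sup stable bases supported on squares of total area at most $\omega$, where $\omega$ exceeds a fixed constant, we prove that
$$
\inf\kappa\ \asymp\ 1+\Big(\frac{\log m}{\omega}\Big)^4.\tag{1.3}
$$
The lower bound allows arbitrary $H^1$ functions with arbitrary scaling, and it is not caused by a few outlying eigenvalues. The upper bound is attained by MLS shape functions with the linear basis and cubic spline weight used in [7]. It uses node-dependent radii and amplitudes, some nodes outside the domain, and scaling to unit energy. Most nodes of large radius lie on a hierarchy of thin channels, an idea borrowed from models of branching supply networks [16].

These results concern the spectrum and the stationary iteration with exact inner solves. They are asymptotic, the constants are not optimized, and no lower bound on the number of GMRES steps is claimed.

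The paper proceeds as follows. Section 2 describes the model problem and the admissible bases. The lower bound is proved in Section 3.1. A multiscale node distribution is constructed in Section 3.2, analyzed in Section 3.3 and realized by MLS shape functions in Section 3.4. Section 4 contains three examples, and Section 5 concludes.

## 2. The Model Problem and Its Meshfree Discretizations

Let $\Omega=(0,1)^2$ and $\Gamma=\partial\Omega$. Following Example 4.2 of [7], we consider
$$
-\Delta u+\nabla p=\tilde f,\quad \operatorname{div}u=\tilde g\quad\text{in }\Omega,\qquad u=0\quad\text{on }\Gamma,\qquad\int_\Omega p=0 .
$$
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$ for the norm of $H^1(\Omega)$. All squares have sides parallel to the axes. Unless otherwise stated, the positive constants $c,C$ depend at most on the penalty parameter $\beta$ introduced below.

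### 2.1. The MLS shape functions

Given nodes $x_i$ and weights $w_i\ge0$, put $\pi_i(x)=(1,(x_i-x)^T)^T$. The MLS shape functions for the linear basis are
$$
\varphi_i(x)=w_i(x)\,(1,0,0)\,D(x)^{-1}\pi_i(x),\qquad D(x)=\sum_iw_i(x)\pi_i(x)\pi_i(x)^T.\tag{2.1}
$$
Let $N$ be the centered cubic B-spline, with support $[-2,2]$ and integral one. The usual cubic spline weight of the EFG method is $N(2r)$, where $r$ is the distance divided by the influence radius. For $h_j=2^{-j}$ and $z\in h_j\mathbb Z^2$, the function
$$
\psi_{j,z}(x)=N\Big(\frac{x_1-z_1}{h_j}\Big)N\Big(\frac{x_2-z_2}{h_j}\Big)
$$
is therefore the cubic spline weight of the node $z$ with a square influence domain of side $4h_j$.

### 2.2. The discrete system and the admissible bases

Let $h=2^{-J}$ with $J\ge4$, and divide $\Omega$ into background cells of side $2h$. A multiplier is a pair $y=(p,\lambda)$. The pressure $p$ is constant on each cell and has mean zero. The function $\lambda:\Gamma\to\mathbb R^2$ is continuous and piecewise linear on the boundary grid of spacing $h$. Thus
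$$
m=4^{J-1}-1+2^{J+3},\qquad 4^{J-1}\le m\le4^J.
$$
For a fixed $\beta>0$, the augmented Lagrangian formulation uses
$$
a(u,v)=\int_\Omega\nabla u:\nabla v+\beta\int_\Gamma u\cdot v,\qquad F_y(v)=-\int_\Omega p\operatorname{div}v+\int_\Gamma\lambda\cdot v .
$$
Note that $a(v,v)\asymp\|v\|_1^2$.

A *velocity basis* is any linearly independent family $\phi_1,\dots,\phi_n$ in $H^1(\Omega)^2$. In the EFG method, it consists of the scalar shape functions multiplied by the unit vectors $e_1,e_2$. The blocks of (1.1) are given by $A=[a(\phi_i,\phi_l)]$ and $B^Ty=(F_y(\phi_i))_i$, with all integrals exact. For $S=BA^{-1}B^T$ we have
$$
y^TBB^Ty=\sum_iF_y(\phi_i)^2,\qquad y^TSy=\max_{0\ne v\in\operatorname{span}\{\phi_i\}}\frac{F_y(v)^2}{a(v,v)}.\tag{2.2}
$$
The $\mu_i$ are the eigenvalues of the second form relative to the first. They do not depend on the basis chosen for the multipliers.

Put $\|y\|_*^2=\|p\|^2+\|\lambda\|_{-1/2}^2$, where $\|\lambda\|_{-1/2}=\sup_v\int_\Gamma\lambda\cdot v/\|v\|_1$. Every velocity basis satisfies
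$$
y^TSy\le C\|y\|_*^2,\qquad\text{and}\qquad y^TSy\le2\|p\|^2\ \text{ if }\lambda=0.\tag{2.3}
$$

**Definition 2.1.** A velocity basis is *$\sigma$-stable*, where $\sigma>0$, if $y^TSy\ge\sigma\|y\|_*^2$ for all $y$. It has *total area at most $\omega$* if each $\phi_i$ vanishes outside a closed square $\Omega_i\subset\mathbb R^2$ of side $r_i\ge2h$, and $\sum_ir_i^2\le\omega$.

The first condition is the inf-sup condition. It implies that $B$ has rank $m$, so $n\ge m$ and $\omega\ge1$. The number $\omega$ bounds the average number of influence domains covering a point, and it stays bounded under the usual single-radius refinement. A long thin support is charged the area of a square containing it.

## 3. The Best Spectral Ratio of the RHSS Preconditioner

### 3.1. A lower bound for all stable bases

We first construct a pressure that is large but varies little on most influence domains. It is a sum of tent functions on $K$ scales. Each tent is flattened over the radial projections of the larger domains, a device familiar from capacity estimates.

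Let $\Omega_i^*$ be the square concentric with $\Omega_i$ of side $3r_i$. It contains every cell that meets $\Omega_i$. For a cellwise constant $p$, let $\operatorname{osc}_ip$ be the difference between its largest and smallest values on those cells.

**Lemma 3.1.** *Let $K\ge1$ be an integer, and let $R$ be a square of side $\ell/2$ that is a union of cells. Suppose that a finite family of squares $\Omega_i\subset\Omega$, $i\in I$, of sides $r_i\ge2h$ satisfies*
$$
\sum_{i\in I}r_i^2\min\{1,(4^Kr_i/\ell)^2\}\le2^{-14}\ell^2.\tag{3.1}
$$
*Then there is a nonzero cellwise constant function $p$, supported in $R$, such that*
$$
\sum_{i\in I}r_i^2(\operatorname{osc}_ip)^2\le2K^{-4}\|p\|^2 .
$$

*Proof.* For $t=1,\dots,K$, divide $R$ into squares of side $L_t=2^{-t}\ell$. For one such square $Q$, with side $L=L_t$ and center $z$, put $d(x)=|x-z|_\infty$ and
$$
Z_Q=[0,L/2]\cap\bigcup_{i\in I,\ r_i>L/K}d(\Omega_i^*),\qquad
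f_Q(x)=\frac2L\,\big|\{\tau\in[0,L/2]\setminus Z_Q:\ \tau\ge d(x)\}\big| .
$$
The function $f_Q$ vanishes outside $Q$ and is $(2/L)$-Lipschitz in the maximum norm. It is constant on each $\Omega_i^*$ with $r_i>L/K$, because $d(\Omega_i^*)$ is an interval. The sum $f_t$ of the $f_Q$ of side $L_t$ also has the last two properties. Let $p$ be the cellwise average of $f=f_1+\dots+f_K$.

On $Q$ we have $f_Q\ge1-2d/L-2|Z_Q|/L$, and hence
$$
\int f_Q\ge L^2/3-2L|Z_Q| .
$$
A square $\Omega_i^*$ meets at most $(2+3r_i/L)^2$ of the squares $Q$ of side $L$. It adds at most $\min\{3r_i,L/2\}$ to $|Z_Q|$ for each of them, and nothing for the others. Its contribution to $\sum_QL|Z_Q|$ is thus at most $27r_iL$ if $3r_i\le L$, and at most $41r_i^2$ otherwise.

It contributes only when $L_t<Kr_i$, so its total over all $t$ is at most $(54+41)Kr_i^2$. Moreover, it contributes only if $r_i>L_K/K\ge4^{-K}\ell$. By (3.1),
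$$
\int p=\int f\ge\frac{K\ell^2}{12}-190\cdot2^{-14}K\ell^2\ge\frac{K\ell^2}{24}.
$$
The Cauchy–Schwarz inequality on $R$ gives $\|p\|\ge K\ell/12$.

Only the $f_t$ with $L_t\ge Kr_i$ can vary on $\Omega_i^*$. Therefore
$$
\operatorname{osc}_ip\le\sum_{t:\,L_t\ge Kr_i}\frac{6r_i}{L_t}\le12\min\Big\{\frac1K,\frac{2^Kr_i}\ell\Big\}\le\frac{12}K\min\Big\{1,\frac{4^Kr_i}\ell\Big\}.
$$
Using (3.1) again, we obtain
$$
\sum_{i\in I} r_i^2(\operatorname{osc}_ip)^2\le144\cdot2^{-14}K^{-2}\ell^2\le144^2\,2^{-14}K^{-4}\|p\|^2\le 2K^{-4}\|p\|^2.\qquad\square
$$

**Theorem 3.1.** *For the model problem of Section 2, every $\sigma$-stable velocity basis of total area at most $\omega$ satisfies*
$$
\frac{\mu_{k+1}}{\mu_{m-k}}\ge c\,\sigma\Big(1+\Big(\frac{\log m}\omega\Big)^4\Big)\qquad\text{for all integers }0\le k\le\sqrt m,
$$
*where $c>0$ is an absolute constant.*

*Proof.* Let $K=\lfloor2^{-20}J/\omega\rfloor$. The ratio is at least one, and $\sigma\le2$ by (2.3). It is therefore enough to prove that the ratio is at least $\sigma K^4/36$ when $K\ge1$. In that case $J\ge2^{20}$.

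We first choose a scale. Put
$$
W(\ell)=\sum_i\min\{\ell^2,\ r_i^2,\ r_i^2(4^Kr_i/\ell)^2\}.
$$
Summed over all integer powers $\ell$ of two, the $i$th term gives at most $(\frac43+2K+\frac43)r_i^2\le5Kr_i^2$. There are at least $J/4$ integers $j$ with $J/2+2\le j\le J-3$. For one of them, $\ell=2^{-j}$ satisfies
$$
W(\ell)\le20K\omega/J\le2^{-15}.
$$
Divide $\Omega$ into $\nu=\ell^{-2}$ squares $T$ of side $\ell$. Then $\nu\ge16\cdot2^J\ge8(k+2)$. The concentric square $R_T$ of side $\ell/2$ is a union of cells, since $\ell\ge8h$.

Call $i$ *large* if $r_i>\ell/16$. A large index contributes at least $2^{-12}\ell^2$ to $W(\ell)$, so there are at most $\nu/8$ large indices. Let $I_T$ consist of the other indices for which $\Omega_i$ meets $R_T$. For $i\in I_T$, the square $\Omega_i^*$ lies in the interior of $T$, so the sets $I_T$ are disjoint. Consequently (3.1) holds with $I=I_T$ for at least $\nu/2$ of the squares $T$.

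Let $g_i$ be the cellwise average of $\operatorname{div}\phi_i$, and put
$$
\mathcal B(p)=\sum_i(p,g_i)^2,\qquad\theta_T=\max_{i\in I_T}\|g_i\|^2,
$$
with $\theta_T=0$ if $I_T$ is empty. If $p$ has mean zero and $y=(p,0)$, then $\mathcal B(p)=y^TBB^Ty$. Order $\nu/2$ of the squares satisfying (3.1) by the value of $\theta_T$. This gives a number $\theta$ and two groups of $\nu/4$ squares, with $\theta_T\le\theta$ in the first group and $\theta_T\ge\theta$ in the second.

For $T$ in the first group, let $p_T$ be given by Lemma 3.1 with $R=R_T$. If $i\in I_T$, then $\phi_i$ has compact support in $\Omega$. Thus $g_i$ has integral zero and is supported on the cells meeting $\Omega_i$, which gives
$$
(p_T,g_i)^2\le9r_i^2(\operatorname{osc}_ip_T)^2\,\theta .
$$
If $i\notin I_T$ is not large, then $(p_T,g_i)=0$. In the span of the $p_T$, impose mean zero and orthogonality to $g_i$ for all large $i$. This leaves a subspace of dimension at least $\nu/8-1\ge k+1$, on which
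$$
\mathcal B(p)\le18\,\theta K^{-4}\|p\|^2 .
$$
Since $B$ has full row rank, $\theta>0$. Stability and the Courant–Fischer theorem give $\mu_{k+1}\ge\sigma K^4/(18\theta)$.

For $T$ in the second group, choose $i(T)\in I_T$ with $\|g_{i(T)}\|^2\ge\theta$. These functions have disjoint supports. Hence $p=\sum_Tc_Tg_{i(T)}$ satisfies
$$
\mathcal B(p)\ge\sum_Tc_T^2\|g_{i(T)}\|^4\ge\theta\|p\|^2 .
$$
These pressures have mean zero and form a space of dimension $\nu/4\ge k+1$. By (2.3) and the Courant–Fischer theorem, $\mu_{m-k}\le2/\theta$. Dividing the two estimates proves the theorem. $\square$

Rescaling the basis functions changes neither $\sigma$ nor $\omega$. Theorem 3.1 therefore also holds when $BB^T$ is replaced by $BEB^T$ for any positive diagonal matrix $E$, including the SIMPLE choice $E=\operatorname{diag}(A)^{-1}$.

### 3.2. A multiscale node distribution

Let $\Lambda$ be the set of all $(j,z)$, $j\ge0$, for which $\psi_{j,z}$ does not vanish identically on $\Omega$. An index is *interior* if the support of $\psi_{j,z}$ lies in $\overline\Omega$, and is a *boundary index* otherwise.

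Let $q=2^s$ with an integer $s\ge4$. Define $\Lambda_s$ as the set of $(j,z)\in\Lambda$ with $j\le J$ that satisfy at least one of the following conditions:

- (a) $j=J$;
- (b) $(j,z)$ is a boundary index;
- (c) one coordinate of $z$ is a multiple of $qh_j$;
- (d) $|z-\xi|_\infty\le4h_i$ for some $i$ with $\max\{s,j-4s\}\le i\le j$ and some $\xi\in qh_i\mathbb Z^2$.

Condition (c) places the nodes of level $j$ along channels of relative width about $1/q$. Condition (d) refines the junctions of these channels through $4s$ further levels.

The supports selected by (a) have total area at most $C$. On level $j$, those selected by (b) have total area at most $C2^{-j}$. Condition (c) involves at most $C(1+2^j/q)$ lines, and gives an area of at most $C(2^{-j}+1/q)$. For each $i$ in (d), there are at most $C4^i/q^2$ relevant points $\xi$, each giving an area of at most $Ch_i^2$. So (d) gives at most $C(4s+1)/q^2\le C/q$ per level. Altogether,
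$$
\sum_{(j,z)\in\Lambda_s}2(4h_j)^2\le C_1(1+J/q)\tag{3.2}
$$
with an absolute constant $C_1$. The factor two accounts for the two velocity components.

### 3.3. Analysis of the matrix $BB^T$

All constants in this subsection are absolute. We use the multilevel norm equivalence for splines [8, 13] in its dual form, also called its frame form; compare [10].

**Lemma 3.2.** *Every bounded linear functional $F$ on $H^1(\Omega)$ satisfies*
$$
c\|F\|_{H^1(\Omega)'}^2\le\sum_{(j,z)\in\Lambda}F(\psi_{j,z})^2\le C\|F\|_{H^1(\Omega)'}^2 .
$$

Fix a cellwise constant pressure $p$ of mean zero, and put
$$
G_{j,z}=\Big|\int_\Omega p\,\nabla\psi_{j,z}\Big|^2,\qquad\mathcal E=\sum_{(j,z)\in\Lambda_s\text{ interior}}G_{j,z}.
$$
Lemma 3.2 gives
$$
\sum_{(j,z)\in\Lambda}G_{j,z}\le C\|p\|^2.\tag{3.3}
$$
Our main task is to prove that $\|p\|^2\le Cq^4\mathcal E$ for large $q$. The first lemma allows us to work with infinitely many levels.

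**Lemma 3.3.** *The sum of $G_{j,z}$ over all interior indices with $j>J$ is at most $C\mathcal E$.*

*Proof.* Let $[p]_e$ be the jump of $p$ across an interior cell edge $e$. For an interior function $\psi$,
$$
\int p\,\partial_1\psi=-\sum_{e\text{ vertical}}[p]_e\int_e\psi ,
$$
and similarly for $\partial_2$. On a level $j>J$, each support meets a bounded number of edges, each edge meets at most $C2^{j-J}$ supports, and $\int_e\psi\le h_j$. So level $j$ contributes at most $C2^{J-j}h^2\sum_e[p]_e^2$.

It remains to show that $h^2\sum_e[p]_e^2\le C\mathcal E$. Let $d_1,d_2,d_3$ be the jumps on three consecutive edges of a vertical cell line. The three nodes of level $J$ at the ends and the midpoint of the middle edge are interior. For them, $\int p\,\partial_1\psi_{J,z}$ equals $-2h/3$ times
$$
\frac{d_1+d_2}2,\qquad\frac{d_2+d_3}2,\qquad\frac{d_1+22d_2+d_3}{24}.
$$
These three forms are linearly independent. Hence $h^2(d_1^2+d_2^2+d_3^2)$ is at most $C$ times the sum of the three values $G_{J,z}$. Summing over all vertical and horizontal triples gives the claim. $\square$

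Let $M$ be the centered quadratic B-spline, so that $N'(t)=M(t+\frac12)-M(t-\frac12)$. We use two local averages of $p$:
$$
u_j(z)=h_j^{-2}(p,\psi_{j,z}),\qquad\tilde u_j(z)=(p,\chi_{j,z}),
$$
where
$$
\chi_{j,z}(x)=h_j^{-2}M\Big(\frac{x_1-z_1}{h_j}-\frac12\Big)N\Big(\frac{x_2-z_2}{h_j}\Big).
$$
Since $\partial_1\psi_{j,z}=h_j(\chi_{j,z-h_je_1}-\chi_{j,z})$, we have
$$
h_j^2\big(\tilde u_j(z)-\tilde u_j(z-h_je_1)\big)^2\le G_{j,z}.\tag{3.4}
$$
This compares averages along a channel. The next lemma compares them at a junction.

**Lemma 3.4.** *For $j\ge s+2$ and $\xi\in qh_j\mathbb Z^2\cap\Omega$, put*
$$
X_j(\xi)=\sum_{l\ge j}2^{j-l}\sum_{z\in h_l\mathbb Z^2,\ |z-\xi|_\infty\le4h_j}G_{l,z}.
$$
*All indices in this sum are interior, and*
$$
h_j^2\big(\tilde u_j(\xi)-u_j(\xi)\big)^2+h_j^2\big(u_{j+1}(\xi)-u_j(\xi)\big)^2\le CX_j(\xi).
$$

*Proof.* The indices are interior because $\xi$ is at distance at least $16h_j$ from $\Gamma$.

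Let $\tilde N(t)=2N(2t)$. Let $\Phi$ and $\Psi$ be the compactly supported primitives of $M(\cdot-\frac12)-N$ and $\tilde N-N$. The fields
$$
V=(\Phi\otimes N,\ 0)\qquad\text{and}\qquad V=(\Psi\otimes\tilde N,\ N\otimes\Psi)
$$
are $C^2$ and supported in $[-2,2]^2$. Their divergences are $M(\cdot-\frac12)\otimes N-N\otimes N$ and $\tilde N\otimes\tilde N-N\otimes N$. So each of the two terms to be estimated equals $(p,\operatorname{div}v)^2$, where $v(x)=V((x-\xi)/h_j)$.

For $l\ge j$, put $v_l=\sum_{z\in h_l\mathbb Z^2}v(z)\psi_{l,z}$. The function $v_j$ has at most 25 nonzero coefficients, all bounded. Cubic spline subdivision has the weights $(1,6,1)/8$ and $(1,1)/2$ in each direction. Thus the coefficient of $\psi_{l+1,z}$ in $v_l$ is an average of values of $v$ within distance $h_l$ of $z$ in the maximum norm, and this average is symmetric about $z$.

By Taylor's formula, the coefficients of $v_{l+1}-v_l$ on level $l+1$ are $O(4^{j-l})$. They vanish unless $|z-\xi|_\infty\le3h_j$, so their Euclidean norm is $O(2^{j-l})$. In particular, $v_l$ converges in $H^1$, and its limit is $v$. It follows that
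$$
|(p,\operatorname{div}v)|\le C\sum_{l\ge j}2^{j-l}\Big(\sum_{|z-\xi|_\infty\le4h_j}G_{l,z}\Big)^{1/2}.
$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

For $j\ge s+2$, let $\mathcal D_j$ be the partition of $\Omega$ into squares of side $4qh_j$. Thus $\mathcal D_{s+2}=\{\Omega\}$. For $Q\in\mathcal D_j$ with center $z_Q$, put
$$
\chi_Q=\frac1q\sum_{t=0}^{q-1}\chi_{j,\,z_Q+th_je_1},\qquad\bar p_Q=(p,\chi_Q).
$$
The function $\chi_Q$ is a probability density supported on a thin horizontal bar inside $Q$. Let $p_j$ be the function equal to $\bar p_Q$ on each $Q\in\mathcal D_j$, and let
$$
\mathcal V=\sum_{j\ge s+2}\|p_{j+1}-p_j\|^2 .
$$
The next two lemmas supply the factors $q^3$ and $q$ of the final estimate.

**Lemma 3.5.** $\mathcal V\le Cq^3\mathcal E+Cq^{-2}\|p\|^2$.

*Proof.* The interior of $Q\in\mathcal D_j$ contains the nine junctions $z_Q+qh_j\{-1,0,1\}^2$. They include the centers of the four children of $Q$. Let $X_Q$ be the sum of $X_j(\xi)$ over these junctions. Let $Y_Q$ be the sum of $G_{j,z}$ over the nodes on the twelve horizontal and vertical segments that join neighboring junctions. Put $H_Q=qY_Q+X_Q$.

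For horizontal neighbors $\xi,\xi'$, we add $q$ differences of the form (3.4), use the Cauchy–Schwarz inequality, and apply Lemma 3.4 at both ends. This gives
$$
h_j^2\big(u_j(\xi)-u_j(\xi')\big)^2\le CH_Q .
$$
Exchanging the coordinates gives the same estimate for vertical neighbors. In the same way, $h_j^2(\tilde u_j(z_Q+th_je_1)-u_j(z_Q))^2\le CH_Q$ for $0\le t<q$. Averaging over $t$ yields $h_j^2(\bar p_Q-u_j(z_Q))^2\le CH_Q$.

For a child $Q'$ of $Q$, compare consecutive terms in the list
$$
\bar p_Q,\quad u_j(z_Q),\quad u_j(z_{Q'}),\quad u_{j+1}(z_{Q'}),\quad\bar p_{Q'} .
$$
We obtain $|Q'|(\bar p_{Q'}-\bar p_Q)^2\le Cq^2(H_Q+H_{Q'})$. Summing over the squares of all levels gives
$$
\mathcal V\le Cq^3\sum_QY_Q+Cq^2\sum_QX_Q .
$$

Each index occurs at most once in $\sum_QY_Q$. It is interior, and it belongs to $\Lambda_s$ by (c) if its level is at most $J$. Lemma 3.3 therefore gives $\sum_QY_Q\le C\mathcal E$.

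In $\sum_QX_Q$, an index $(l,z)$ occurs at most once for each $j\le l$, with weight $2^{j-l}$. The occurrences with $l-j\le4s$ have total weight at most 2 for each index. By (d) and Lemma 3.3, they contribute at most $C\mathcal E$. The other occurrences have total weight at most $q^{-4}$ for each index. By (3.3), they contribute at most $Cq^{-4}\|p\|^2$. $\square$

**Lemma 3.6.** $\|p\|^2\le Cq\,\mathcal V$.

*Proof.* Let $\Pi_j$ denote averaging over the squares of $\mathcal D_j$, and put $\Delta_j=\Pi_{j+1}-\Pi_j$. For $Q\in\mathcal D_j$ and $t\ge0$, the number
$$
\gamma_t=|Q|^{1/2}\|\Delta_{j+t}\chi_Q\|
$$
is independent of $Q$ and $j$ by scaling. To estimate it, take $Q$ of side one, so that $h_j=1/(4q)$.

The integral of $\chi_Q$ along any vertical line is at most 4. Hence $0\le\Pi_{j+t+1}\chi_Q\le C2^t$, and since this function has integral one, $\gamma_t^2\le C2^t$. Also, $|\nabla\chi_Q|\le Cq^2$ and $\chi_Q$ is supported in a strip of height $1/q$. The Poincaré inequality gives $\gamma_t^2\le C4^{-t}q^3$. Using the first bound for $t\le s$ and the second for $t>s$, we find that $\sum_t\gamma_t\le C\sqrt q$.

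Put $\varepsilon_j=p_j-\Pi_jp$. Its value on $Q\in\mathcal D_j$ is $\sum_{t\ge0}(\Delta_{j+t}p,\Delta_{j+t}\chi_Q)$, and $\Delta_{j+t}\chi_Q$ is supported in $Q$. Thus $\|\varepsilon_j\|\le\sum_t\gamma_t\|\Delta_{j+t}p\|$. Young's inequality for sequences gives
$$
\sum_j\|\varepsilon_j\|^2\le Cq\sum_j\|\Delta_jp\|^2=Cq\|p\|^2.\tag{3.5}
$$
In particular, $p_j\to p$ in $L^2(\Omega)$.

The function $\delta_j=p_{j+1}-p_j$ is constant on the squares of $\mathcal D_{j+1}$. Therefore
$$
\|p-p_j\|^2-\|p-p_{j+1}\|^2=\|\delta_j\|^2+2(p-p_{j+1},\delta_j)=\|\delta_j\|^2-2(\varepsilon_{j+1},\delta_j).
$$
We sum over $j\ge s+2$ and use (3.5). Since $p_{s+2}$ is constant and $p$ has mean zero,
$$
\|p\|^2\le\|p-p_{s+2}\|^2\le\mathcal V+C\sqrt{q\mathcal V}\,\|p\| .
$$
This implies the lemma. $\square$

It remains to control the boundary multiplier.

**Lemma 3.7.** *Every discrete boundary multiplier satisfies*
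$$
\|\lambda\|_{-1/2}^2\le C\sum_{(j,z)\text{ boundary},\ j\le J}\Big|\int_\Gamma\lambda\,\psi_{j,z}\Big|^2 .
$$

*Proof.* We may treat one scalar component. Let $|\lambda|$ be the Euclidean norm of its nodal values. Interior functions vanish on $\Gamma$, so by Lemma 3.2 the estimate holds if all levels are included. By the Cauchy–Schwarz inequality, a level $j>J$ contributes at most $Ch_j\int_\Gamma\lambda^2$. All these levels together contribute at most $Ch^2|\lambda|^2$. It thus suffices to prove
$$
h^2|\lambda|^2\le C\sum_z\Big(\int_\Gamma\lambda\,\psi_{J,z}\Big)^2.\tag{3.6}
$$

Put $L=2^J$. On $[0,L]$ define
$$
\zeta_0(t)=N(t)+2N(t+1),\qquad\zeta_1(t)=N(t-1)-N(t+1).
$$
Let $\zeta_l(t)=N(t-l)$ for $2\le l\le L-2$, and $\zeta_{L-l}(t)=\zeta_l(L-t)$ for $l=0,1$. At $t=0$ we have $\zeta_0=1$ and all other $\zeta_l$ vanish, and symmetrically at $t=L$.

Form the matrix of integrals over $[0,L]$ of the $i$th hat function times $\zeta_l$. Multiplied by 120, its first two rows are $(41,18,1,0,\dots)$ and $(28,65,26,1,0,\dots)$. The last two rows are their mirror images, and the other rows have the stencil $(1,26,66,26,1)$. By Gershgorin's theorem, the symmetric part of the matrix of integrals is at least $\frac1{10}I$.

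Now let
$$
v(x)=\sum_{(ih,lh)\in\Gamma}\lambda(ih,lh)\,\zeta_i(x_1/h)\,\zeta_l(x_2/h).
$$
Applying the matrix estimate on each side of $\Omega$ gives $\int_\Gamma\lambda v\ge h|\lambda|^2/10$. The coefficients of $v$ in the functions $\psi_{J,z}$ have Euclidean norm at most $C|\lambda|$. The Cauchy–Schwarz inequality gives (3.6). $\square$

Let $V_J$ be the span of the vector functions $\psi_{J,z}e_1$ and $\psi_{J,z}e_2$ on $\Omega$. Put
$$
\mathcal B_s(y)=\sum_{(j,z)\in\Lambda_s}\big(F_y(\psi_{j,z}e_1)^2+F_y(\psi_{j,z}e_2)^2\big),\qquad
\mathcal S(y)=\max_{0\ne v\in V_J}\frac{F_y(v)^2}{\|v\|_1^2}.
$$
The preceding estimates combine as follows.

**Theorem 3.2.** *There is an absolute integer $s_0\ge4$ such that, for all $s\ge s_0$, all $J\ge4$ and all multipliers $y$,*
$$
cq^{-4}\|y\|_*^2\le\mathcal B_s(y)\le C\|y\|_*^2,\qquad\mathcal S(y)\ge c\|y\|_*^2 .
$$

*Proof.* Lemmas 3.5 and 3.6 give
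$$
\|p\|^2\le Cq^4\mathcal E+Cq^{-1}\|p\|^2 .
$$
Choose $s_0$ so that the last coefficient is at most $1/2$. Interior functions vanish on $\Gamma$, so $\mathcal E\le\mathcal B_s(y)$, and hence $\|p\|^2\le Cq^4\mathcal B_s(y)$.

All boundary indices with $j\le J$ belong to $\Lambda_s$. Lemma 3.7, the definition of $F_y$ and (3.3) therefore give $\|\lambda\|_{-1/2}^2\le C(\mathcal B_s(y)+\|p\|^2)$. This proves the lower bound for $\mathcal B_s$.

The spline spaces are nested, so all functions occurring in $\mathcal B_s$ lie in $V_J$. Extend the restriction of $F_y$ to $V_J$ to the whole of $H^1(\Omega)^2$ without increasing its norm. Lemma 3.2 applied to this extension gives
$$
\mathcal B_s(y)\le C\mathcal S(y)\le C\|y\|_*^2 .
$$
Taking $s=s_0$ in the first inequality proves the lower bound for $\mathcal S$. $\square$

### 3.4. Realization by MLS shape functions

The splines indexed by $\Lambda_s$ are linearly dependent, and so far they are only weights. A small perturbation produces an EFG basis.

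**Theorem 3.3.** *There are positive constants $\omega_0,\sigma_0,C$, depending only on $\beta$, with the following property. For every $J\ge4$ and $\omega\ge\omega_0$, the model problem has a $\sigma_0$-stable velocity basis of total area at most $\omega$, with $n\le Cm$ and*
$$
\kappa\le C\Big(1+\Big(\frac{\log m}\omega\Big)^4\Big).
$$
*The basis is formed from the MLS shape functions (2.1), scaled so that $A$ has unit diagonal. The weights are cubic spline weights with node-dependent radii and amplitudes, and some nodes lie outside $\Omega$.*

*Proof.* Let $\omega_0=2C_1$, and let $s\ge s_0$ be the smallest integer with $q=2^s\ge2C_1J/\omega$. Then $q\le C(1+J/\omega)$, and the sum in (3.2) is at most $\omega$. Also $|\Lambda_s|\le C4^J\le Cm$.

For $i=(j,z)\in\Lambda_s$, put $\eta_i=0$ if $j=J$, and choose pairwise distinct numbers $\eta_i\in(0,h)$ for the indices with $j<J$. Let $\hat\psi_i(x)=\psi_{j,z}(x-\eta_ie_1)$.

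These functions are linearly independent on $\Omega$. Indeed, each shifted function has a vertical knot line through $\Omega$ across which its third $x_1$-derivative jumps. This is not a knot line of any other function in the family, since all unshifted knots are multiples of $h$. So the coefficients of the shifted functions in a vanishing combination are zero. The remaining functions are B-splines on one grid, and these are independent.

We have $a(\psi_{j,z}e_1,\psi_{j,z}e_1)\asymp1$ uniformly over $\Lambda$. This follows by scaling, because each support contains a full grid square of side $h_j$ in $\Omega$. The multiplier space is finite-dimensional and $\mathcal B_s$ is positive definite. We may therefore fix the $\eta_i$ so small that these energies and the form $\mathcal B_s$ change by a factor of at most two.

Take the nodes $x_i=z+\eta_ie_1$, with weights $w_i=\hat\psi_i$ for $j=J$ and $w_i=\tau\hat\psi_i$ for $j<J$. The cubic B-spline satisfies
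$$
\sum_lN(t-l)=1,\qquad\sum_l(l-t)N(t-l)=0,\qquad\sum_l(l-t)^2N(t-l)=\tfrac13 .
$$
Hence, as $\tau\to0^+$, the moment matrix $D$ tends to $\operatorname{diag}(1,h^2/3,h^2/3)$ in $C^1(\overline\Omega)$. By (2.1), $\varphi_i\to\hat\psi_i$ for $j=J$ and $\varphi_i/\tau\to\hat\psi_i$ for $j<J$, in the same norm. After scaling to unit energy, the shape functions thus converge to the equally scaled functions $\hat\psi_i$.

The limiting velocity basis is independent, and its span contains $V_J$. By Theorem 3.2 and (2.2), it satisfies
$$
cq^{-4}\|y\|_*^2\le y^TBB^Ty\le C\|y\|_*^2,\qquad y^TSy\ge c\|y\|_*^2 .
$$
Independence is an open condition, and both forms depend continuously on the basis. So the same estimates hold for the MLS basis, with a further factor of two, when $\tau>0$ is small enough. Together with (2.3), they give stability and $\kappa\le Cq^4$. $\square$

**Corollary 3.1.** *Fix $\beta>0$ and $0<\sigma\le\sigma_0$, and let $\omega\ge\omega_0$. Over all $\sigma$-stable velocity bases of total area at most $\omega$ for the model problem,*
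$$
\inf\kappa\asymp1+\Big(\frac{\log m}\omega\Big)^4,\qquad\sup\,(1-\rho_{opt})\asymp\min\Big\{1,\Big(\frac\omega{\log m}\Big)^4\Big\},
$$
*with constants depending only on $\beta$ and $\sigma$.*

*Proof.* Combine Theorems 3.1 and 3.3 with (1.2). $\square$

The basis in Theorem 3.3 is close to a dependent family, so $A$ may be very ill-conditioned. The theorem establishes that the lower bound is sharp. It does not estimate the cost or accuracy of the inner solves.

## 4. Examples

The following examples are consequences of the analysis above.

**Example 4.1.** Take $\omega=\omega_0$ in Theorem 3.3. A support of level $j$ meets at most $C(h_j/h)^2$ cells, boundary segments and supports of levels between $j$ and $J$. With a local basis for the multipliers, $A$ and $B$ therefore have $O(m)$ nonzero entries, as they do for a single influence radius. Nevertheless,
$$
\kappa=\Theta(\log^4m),\qquad\rho_{opt}=1-\Theta(\log^{-4}m).
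$$
By Theorem 3.1, no uniformly stable basis of bounded total area gives a better order.

**Example 4.2.** With the constant MLS basis, the scaling to unit energy can be omitted at the price of a factor $O(\log^2m)$. The shape functions are then $w_i/\sum_lw_l$.

For $i=(j,z)\in\Lambda_s$ with $j<J$, write $\psi_{j,z}=\sum_{z'}c_{iz'}\psi_{J,z'}$ on $\Omega$. The coefficients are nonnegative, and $\sum_ic_{iz'}\le J$ because each full level is a partition of unity. Choose the weights
$$
w_i=\frac{\hat\psi_i}{2J}\quad(j<J),\qquad w_{(J,z')}=\Big(1-\frac1{2J}\sum_ic_{iz'}\Big)\psi_{J,z'} .
$$
The weights are independent, and hence so are the shape functions. As the shifts tend to zero, the sum of the weights tends to one in $C^1(\overline\Omega)$. Each shape function then tends to $\psi_{j,z}$ times a factor in $[1/(2J),1]$. For small shifts, Theorem 3.2 shows that the functions of level $J$ alone ensure stability, and that $\kappa\le CJ^2q^4$. Thus $\kappa=O(\log^6m)$ is attained at bounded total area with no rescaling.

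**Example 4.3.** Consider the Poisson problem of [7, Example 4.1], with piecewise linear multipliers on the two vertical sides. There is no pressure, so we keep only the nodes (a) and (b), whose total area is bounded. The proof of Lemma 3.7 applies with the boundary integrals and nodal values restricted to those sides. The arguments of Theorems 3.2 and 3.3 then give $\kappa=O(1)$ for the shape functions scaled to unit energy. This is essentially the mechanism of [12], built into the shape functions. The logarithmic obstruction in (1.3) therefore comes from the divergence constraint.

## 5. Conclusion

We have determined how far the spectrum of the RHSS preconditioned matrix can be improved by the choice of a meshfree basis, for a model Stokes problem on the unit square with exact integration. Among uniformly stable bases supported on squares of total area at most $\omega$, with $\omega\ge\omega_0$, the best ratio $\mu_1/\mu_m$ is of order $1+(\log m/\omega)^4$. The lower bound holds for every diagonal scaling and survives the removal of $\sqrt m$ eigenvalues at each end. It is attained by scaled MLS shape functions whose larger influence domains lie along the boundary and along a hierarchy of thin channels. The corresponding questions for three dimensions, for anisotropic supports charged by their true area, and for the number of GMRES steps are not settled here.
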